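\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\newtheorem{definition}[theorem]{{\sc Definition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sym}{\mathfrak S}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Cumulant bounds via bounded differences]{Cumulant bounds for polynomial statistics via bounded differences}
\author{Claude}
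\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the cumulants of all orders of polynomial statistics that have bounded degree and bounded differences. The main theorem is a transfer principle from linear to polynomial statistics of a random subset of a finite set. Suppose that the generating polynomial has no zeros in a polydisc of fixed radius around $(1,\dots,1)$, also after conditioning on the presence of any elements. Then the Laplace transform of every such statistic has a zero-free disc whose radius does not depend on the size of the system.

Let $Y$ be a statistic of degree $d$ of independent variables, or of a uniform permutation, pair partition or subset of given size. If one elementary move changes $Y$ by at most $L$, we deduce that its cumulants satisfy
$|\Gamma_j(Y)|\le j!\,(C_dL)^{j-2}\,\V Y$ for all $j\ge3$.
When $\V Y/L^2\to\infty$, this gives moment estimates, a Berry--Esseen bound and Cram\'er-type moderate deviations. No dependency graph is needed. Bounds with the size of the system in place of the variance hold for ferromagnetic Ising models in any non-zero field and for strongly Rayleigh measures.
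\end{abstract}
\maketitle

\section{Introduction and main theorem}

\subsection{Cumulants and dependency graphs}
The cumulants of a bounded random variable $Y$ are given by $\log\E e^{zY}=\sum_{j\ge1}\Gamma_j(Y)z^j/j!$ for small $z$. We write $\sigma^2=\V Y$ for the variance and $Z=(Y-\E Y)/\sigma$. Many forms of normal approximation follow from the Statulevi\v cius condition
\begin{equation}\label{stat}
|\Gamma_j(Z)|\le \frac{j!}{\Delta^{j-2}},\qquad j\ge3,
\end{equation}
with a large $\Delta$; see \cite{SS,DJS}. Eichelsbacher and Knichel \cite{EK} observed that bounds of this kind also determine a rate for the convergence of moments, and they collected such bounds for many models. The hard part is to prove \eqref{stat}.

The usual tool is a dependency graph, for which F\'eray, M\'eliot and Nikeghbali \cite{FMN} obtained bounds with the growth $j!$. Permutations, pair partitions and the graph $G(n,m)$ in general have no useful dependency graph. For them F\'eray \cite{Fe} introduced weighted dependency graphs, which Dousse and F\'eray \cite{DF} applied to the Ising model. That theory passes from a family of variables to their products, and so from linear to polynomial statistics. Its constants, however, depend on $j$ in a way that does not give \eqref{stat}. A version with factorial growth was applied in \cite{FMN2} to linear statistics of Ising models and Markov chains.

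Both methods add up absolute values of joint cumulants. They therefore miss cancellations, and they give the right rate only if the variance is as large as the graph permits; compare \cite[Theorem 2.7]{EK}. We prove a passage from linear to polynomial statistics that keeps the growth $j!$. It uses the values of the statistic and ignores the size of its coefficients.

\subsection{Bounded differences}
Let $X$ be a random subset of a finite set $E$, and put
$$
\K=\{S\subset E: P(S\subset X)>0\}.
$$
This family is closed under taking subsets. A function $f:\K\to\C$ has \emph{degree at most $d$} if $f(S)=\sum_{T\subset S,\,|T|\le d}c_T$ for some numbers $c_T$. It has \emph{differences bounded by $L$} if
$$
|f(S\cup\{e\})-f(S)|\le L\qquad\text{whenever } S\cup\{e\}\in\K .
$$
Throughout, $d\ge1$ and $L>0$.

\begin{definition}\label{def}
Let $0<\delta\le1$. We call $X$ \emph{$\delta$-zero-free} if
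\begin{equation}\label{zf}
\E\Bigl[1_{\{T\subset X\}}\prod_{e\in X\setminus T}(1+w_e)\Bigr]\ne0
\end{equation}
for every $T\in\K$ and all complex numbers $w_e$ with $|w_e|\le\delta$.
\end{definition}

This condition concerns Laplace transforms of linear statistics only. In our examples it is elementary or follows from a known theorem. Our main result extends it to every degree.

\begin{theorem}\label{main}
Let $X$ be $\delta$-zero-free. Let $f:\K\to\C$ have degree at most $d$ and differences bounded by $L$, and put $B=(70/\delta)^dL$. Then
$$
\E e^{zf(X)}\neq0\qquad\text{for all complex } z \text{ with } |z|\le1/B .
$$
If moreover $|X|\le M$ almost surely, then
\begin{equation}\label{size}
|\Gamma_j(f(X))|\le j!\,MB^j\qquad\text{for all } j\ge2 .
\end{equation}
\end{theorem}

In two basic models the size of the system can be replaced by the true variance.

\begin{itemize}
\item[(I)] $Y=f(\xi_1,\dots,\xi_n)$, where the $\xi_i$ are independent and take values in arbitrary measurable spaces. The real function $f$ is a sum of bounded measurable functions of at most $d$ coordinates each. It changes by at most $L$ when one coordinate is changed.
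\item[(P)] $Y=f(\pi)$, where $\pi$ is uniform on the symmetric group $\Sym_n$. The real function $f$ is a polynomial of degree at most $d$ in the indicators $1_{\{\pi(i)=a\}}$. It satisfies $|f(\pi\tau)-f(\pi)|\le L$ for every permutation $\pi$ and every transposition $\tau$.
\end{itemize}

\begin{theorem}\label{var}
There is a constant $C_d$, depending only on $d$, such that in the models {\rm(I)} and {\rm(P)} we have $\E e^{zY}\ne0$ for $|z|\le1/(C_dL)$, and
\begin{equation}\label{varbound}
|\Gamma_j(Y)|\le j!\,(C_dL)^{j-2}\,\V Y\qquad\text{for all } j\ge3 .
\end{equation}
\end{theorem}

Section \ref{sec:orbits} deduces the same for pair partitions, subsets of given size and conjugacy classes. In what follows, $N$ is a standard normal variable and $\Phi$ is its distribution function.

\begin{cor}\label{cor}
Let $Y$ be real with variance $\sigma^2>0$. Then \eqref{stat} holds with $\Delta=\sigma^3/(2MB^3)$ for $Y=f(X)$ as in Theorem \ref{main}, and with $\Delta=\sigma/(C_dL)$ for $Y$ as in Theorem \ref{var}. Along any sequence of such variables with $\Delta\to\infty$, the following hold.
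\begin{enumerate}
\item For fixed $k\ge3$, the difference $\E Z^k-\E N^k$ is $O(\Delta^{-2})$ if $k$ is even and $O(\Delta^{-1})$ if $k$ is odd.
\item $\sup_x|P(Z\le x)-\Phi(x)|=O(\Delta^{-1})$.
\item For an absolute constant $c>0$, uniformly in $0\le x\le c\Delta$,
$$
\log\frac{P(Z\ge x)}{1-\Phi(x)}=O\Bigl(\frac{1+x^3}{\Delta}\Bigr).
$$
\item If $a\to\infty$ and $a=o(\Delta)$, then $Z/a$ satisfies the moderate deviation principle with speed $a^2$ and rate function $x^2/2$.
\end{enumerate}
\end{cor}

\begin{remark}[Earlier work]
The closest results are Barvinok's. For a polynomial on the Boolean cube, he obtained a zero-free disc from a bound on the sum of the absolute coefficients involving each variable \cite{BaCube}. Sums of boundedly overlapping local functions are treated in \cite{BaMulti,BaField}, and pair interactions with prescribed multiplicities in \cite{BS}. In \cite{BB} a Lipschitz condition suffices for quadratic polynomials on the cube, while cubic polynomials require a stronger condition.

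From degree three on, conditions on coefficients and on differences are far apart. A cubic form in $n$ signs with random coefficients $\pm1$ typically has $L=O(n^{3/2})$, whereas each variable occurs in order $n^2$ terms. Under their stronger hypotheses, \cite{BaCube,BaMulti,FMN} have a polynomial dependence on $d$, which we do not obtain.

Zero-free regions were used to prove limit theorems for linear statistics in \cite{LPRS,MS}. For permutation statistics with one or two indices, Berry--Esseen bounds are in \cite{Bo,BC}. Cram\'er-type estimates for two indices were obtained recently in \cite{LSX}.
\end{remark}

\begin{remark}[On the hypotheses]
Given $T\subset X$, the set $X\setminus T$ is again $\delta$-zero-free, so Theorem \ref{main} applies to all these conditional laws. Conversely, its conclusion for these laws and for complex $f$ of degree one implies \eqref{zf} with a smaller $\delta$. In this sense the hypothesis is necessary.

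The degree must be restricted. The absolute value of a sum of $n$ independent uniform signs has $L=2$ and variance of order $n$, but it is not asymptotically normal.

The bound \eqref{varbound} does not hold for all zero-free sets. If $|E|=k$, and $X=E$ with probability $e^{-k}$ and $X=\emptyset$ otherwise, then $X$ is $\frac12$-zero-free but $\Gamma_3(|X|)/\V|X|\sim k$.

Finally, $L$ is a worst-case quantity, so our bounds are not designed for sparse random graphs.
\end{remark}

We turn to the proofs. We use Carath\'eodory's inequality several times: if $\varphi(\zeta)=\sum_j\varphi_j\zeta^j$ is holomorphic in $|\zeta|<r$ and $\re\varphi\ge0$ there, then
\begin{equation}\label{car}
|\varphi_j|\le 2r^{-j}\re\varphi(0),\qquad j\ge1 .
\end{equation}

The next proposition is the heart of the paper, and it does not involve the degree. As in the contraction method of Asano and Ruelle \cite{As,Ru}, we join the variables of two functions one at a time. As in Barvinok's arguments \cite{BaBook}, the induction runs over all conditionings at once. The additional idea is to carry along the statement that the complex Gibbs average of a polynomial with non-negative real part has non-negative real part. By \eqref{car}, the error in each step is then a fraction of that real part, so positivity survives any number of steps.

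\begin{prop}\label{key}
Let $X$ be $\delta$-zero-free and put $\rho=16/\delta$. For $T\in\K$ let
$$
\Omega_T=\{u\in\C^E:\ \|u\|_\infty\le\rho,\ T\cup\supp u\in\K\}.
$$
Let $F$ be a polynomial on $\C^E$ such that $|\partial_eF|\le\delta/10$ on $\Omega_{\{e\}}$ whenever $\{e\}\in\K$. Then $\E e^{F(\one_X)}\ne0$, where $\one_X$ is the indicator vector of $X$.
\end{prop}

\begin{proof}
Consider the following data:
\begin{itemize}
\item a set $A\subset E$ and a set $T\in\K$ disjoint from $A$;
\item a vector $y\in\C^E$ supported in $T$, with $\|y\|_\infty\le\rho$;
\item numbers $w_e$ with $|w_e|\le\delta$, for $e\notin A\cup T$.
\end{itemize}
They define a linear functional on polynomials $h$ by
$$
\Lambda(h)=\E\Bigl[1_{\{T\subset X\}}\,(he^F)(y+\one_{X\cap A})\prod_{e\in X\setminus(A\cup T)}(1+w_e)\Bigr].
$$
We prove by induction on $|A|$ that, for all such data,
\begin{equation}\label{claim}
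\Lambda(1)\ne0,\qquad\text{and}\qquad \re\frac{\Lambda(h)}{\Lambda(1)}\ge0\quad\text{if }\re h\ge0\text{ on }\Omega_T .
\end{equation}
The proposition is the case $A=E$, $T=\emptyset$. Applying \eqref{claim} to $h=\sup_{\Omega_T}|g|-e^{i\theta}g$ for all real $\theta$ shows that it implies
\begin{equation}\label{contr}
|\Lambda(g)/\Lambda(1)|\le\sup_{\Omega_T}|g|\qquad\text{for every polynomial } g .
\end{equation}

If $A=\emptyset$, then $\Lambda(h)$ is $h(y)e^{F(y)}$ times the non-zero number in \eqref{zf}. Since $y\in\Omega_T$, we get \eqref{claim}.

Now assume \eqref{claim} for $A$. Let $e\notin A$, and let $\Lambda$ belong to data $(A\cup\{e\},T,y,w)$. For $|s|\le\delta$, let $\Lambda_s$ belong to $A$, $T$, $y$ and to $w$ extended by $w_e=s$. If $T\cup\{e\}\notin\K$, then $\Lambda=\Lambda_0$ and there is nothing to prove. Otherwise, for $|\zeta|\le\rho$, let $\Theta_\zeta$ be the functional belonging to
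$$
(A,\ T\cup\{e\},\ y+\zeta\one_{\{e\}},\ w).
$$
Separating the events $e\in X$ and $e\notin X$ gives
\begin{equation}\label{split}
\Lambda_s=\Lambda_0+s\,\Theta_0,\qquad \Lambda=\Lambda_0+\Theta_1-\Theta_0 .
\end{equation}
The induction hypothesis applies to every $\Lambda_s$ and every $\Theta_\zeta$.

Put $q=\Theta_0(1)/\Lambda_0(1)$ and $\eta=\Theta_1(1)/\Theta_0(1)$. Since $\Lambda_s(1)\ne0$ for $|s|\le\delta$, we have $|q|\le1/\delta$. The logarithmic derivative of $\zeta\mapsto\Theta_\zeta(1)$ is $\Theta_\zeta(\partial_eF)/\Theta_\zeta(1)$. By \eqref{contr} and the inclusion $\Omega_{T\cup\{e\}}\subset\Omega_{\{e\}}$, its modulus is at most $\delta/10$. Hence $|\eta-1|\le e^{\delta/10}-1\le\delta/9$, and
\begin{equation}\label{denom}
|\Lambda(1)/\Lambda_0(1)|=|1+q(\eta-1)|\ge8/9 .
\end{equation}
This proves the first part of \eqref{claim}.

Let $\re h\ge0$ on $\Omega_T$, and therefore also on $\Omega_{T\cup\{e\}}$. The functions
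$$
a(s)=\frac{\Lambda_s(h)}{\Lambda_s(1)}\quad(|s|<\delta),\qquad
b(\zeta)=\frac{\Theta_\zeta(h)}{\Theta_\zeta(1)}\quad(|\zeta|<\rho)
$$
are holomorphic and have non-negative real parts. Write $R=\re a(0)$. By \eqref{split} we have $a'(0)=q(b(0)-a(0))$, so \eqref{car} gives
$$
|q|\,|b(0)-a(0)|\le 2R/\delta,\qquad\text{and hence}\qquad |q|\re b(0)\le 3R/\delta .
$$
Summing \eqref{car} over the Taylor coefficients of $b$, and using $\rho-1\ge15/\delta$, we get
$$
|q|\,|b(1)-b(0)|\le\frac{2}{\rho-1}\,|q|\re b(0)\le\frac25R .
$$
By \eqref{split} again,
$$
\frac{\Lambda(h)-a(0)\Lambda(1)}{\Lambda_0(1)}=\eta\,q\bigl(b(1)-b(0)\bigr)+(\eta-1)\,q\bigl(b(0)-a(0)\bigr).
$$
The right side has modulus at most $\frac{10}9\cdot\frac25R+\frac29R=\frac23R$. Together with \eqref{denom} this gives $|\Lambda(h)/\Lambda(1)-a(0)|\le\frac34R$. Thus $\re(\Lambda(h)/\Lambda(1))\ge R/4\ge0$, which completes the induction.
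\end{proof}

The degree enters through a classical estimate of Bernstein--Walsh type.

\begin{lemma}\label{growth}
Let $g$ be a multi-affine polynomial of degree at most $k$ with $|g|\le1$ on $\{0,1\}^m$. Then $|g(u)|\le(4\rho+3)^k$ for all $u\in\C^m$ with $\|u\|_\infty\le\rho$.
\end{lemma}

\begin{proof}
Since $g$ is multi-affine, $|g|\le1$ on $[0,1]^m$. Put $r=4\rho+3$. The map $a\mapsto\frac14(ar+\bar a/r)$ sends the closed unit disc onto a filled ellipse with semi-axes $\frac14(r\pm1/r)\ge\rho+\frac12$. So we can choose $a_i$ with $|a_i|\le1$ such that the curve
$$
v_i(t)=\tfrac12+\tfrac14(a_it+\bar a_i/t)
$$
satisfies $v(r)=u$. For $|t|=1$ we have $v(t)\in[0,1]^m$. The function $t^{-k}g(v(t))$ is holomorphic for $|t|\ge1$, including at infinity. By the maximum principle its modulus at $t=r$ is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $|z|\le1/B$ and put $F(u)=z\sum_{T\in\K,\,|T|\le d}c_T\prod_{e\in T}u_e$. Take $u\in\Omega_{\{e\}}$ and $S=\supp u\setminus\{e\}$. The polynomial $\partial_eF$ is multi-affine, has degree at most $d-1$, and does not depend on $u_e$. For $S'\subset S$ its value at $\one_{S'}$ is $z(f(S'\cup\{e\})-f(S'))$. Lemma \ref{growth}, applied on $\C^S$, gives
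$$
|\partial_eF(u)|\le|z|L(67/\delta)^{d-1}\le\delta/10 .
$$
Proposition \ref{key} now yields the first assertion.

It follows that $\psi(z)=\log\E e^{z(f(X)-f(\emptyset))}$ is holomorphic in $|z|<1/B$. Since $|f(X)-f(\emptyset)|\le ML$, we have $\re\psi\le ML/B$ there. Applying \eqref{car} to $ML/B-\psi$ gives $|\Gamma_j(f(X))|\le2\,j!\,MLB^{j-1}\le j!\,MB^j$ for $j\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under Theorem \ref{var}, which is proved below, \eqref{stat} is immediate. Under Theorem \ref{main}, the case $j=2$ of \eqref{size} gives $2MB^2/\sigma^2\ge1$. Hence $MB^j/\sigma^j\le(2MB^3/\sigma^3)^{j-2}$ for $j\ge3$, which is \eqref{stat}.

The four statements are known consequences of \eqref{stat} alone. For (1) see \cite[Theorem 1.1]{EK}, for (2) and (3) see \cite[Chapter 2]{SS} or \cite[Section 2]{DJS}, and for (4) see \cite[Theorem 1.1]{DE}.
\end{proof}

Theorem \ref{var} is proved in Section \ref{sec:ind} for independent variables and in Section \ref{sec:perm} for permutations. Section \ref{sec:orbits} treats pair partitions and $G(n,m)$. Sections \ref{sec:ising} and \ref{sec:sr} apply Theorem \ref{main} to the Ising model and to strongly Rayleigh measures.

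\section{Independent random variables}\label{sec:ind}

Once a zero-free disc is known, \eqref{varbound} follows from a bound for the Laplace transform on the real axis in terms of the variance. We obtain this bound by the entropy method, following Bobkov and G\"otze \cite{BG} and the second order arguments of \cite{GS}.

Consider a finite probability space and a finite family of maps $\tau$ of the space to itself, with weights $c_\tau\ge0$. For real $g$ and positive $u$ write
$$
D_\tau g=g-g\circ\tau,\qquad W(g)=\sum_\tau c_\tau(D_\tau g)_+^2,\qquad \Ent u=\E[u\log u]-\E u\log\E u .
$$
We assume that
\begin{equation}\label{lsi}
\Ent e^g\le\E[e^gW(g)]\qquad\text{for all real } g .
\end{equation}

\begin{lemma}\label{bern}
Assume \eqref{lsi}. Let $f$ be real, put $V=\sum_\tau c_\tau(D_\tau f)^2$, and suppose that pointwise, for every $\tau$,
\begin{equation}\label{hess}
\sum_\kappa c_\kappa|D_\kappa D_\tau f|\le H,\qquad \sum_\kappa c_\kappa|D_\tau D_\kappa f|\le H .
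\end{equation}
If $0<r\le1/(6H)$ and $\E e^{zf}\ne0$ for $|z|<r$, then
$$
|\Gamma_j(f)|\le8\,j!\,r^{2-j}\,\E V\qquad\text{for all } j\ge2 .
$$
\end{lemma}

\begin{proof}
We first show that every real $g$ satisfies
\begin{equation}\label{bg}
\log\E e^{g-\E g}\le\log\E e^{2W(g)} .
\end{equation}
Let $0<\lambda\le1$ and $u=e^{\lambda g}$. By \eqref{lsi} and the variational formula for entropy,
$$
\Ent u\le\lambda^2\E[uW(g)]\le\frac{\lambda^2}2\bigl(\Ent u+\E u\,\log\E e^{2W(g)}\bigr).
$$
Thus $\Ent u/(\lambda^2\E u)\le\log\E e^{2W(g)}$. The left side is the derivative of $\lambda^{-1}\log\E e^{\lambda g}$, so integration over $(0,1]$ gives \eqref{bg}.

Next, $a^2-b^2\le2a(a-b)$ implies $D_\kappa V\le2\sum_\tau c_\tau(D_\tau f)(D_\kappa D_\tau f)$. By the Cauchy--Schwarz inequality and both parts of \eqref{hess},
$$
W(V)\le4H\sum_{\kappa,\tau}c_\kappa c_\tau|D_\kappa D_\tau f|\,(D_\tau f)^2\le4H^2V .
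$$
If $0\le s\le1/(16H^2)$, then \eqref{bg} for $g=sV$ and Jensen's inequality give
$$
\log\E e^{sV}\le s\,\E V+\log\E e^{sV/2}\le s\,\E V+\tfrac12\log\E e^{sV}.
$$
Hence $\log\E e^{sV}\le2s\,\E V$. For real $t$ with $|t|\le r$ we may take $s=2t^2$, and \eqref{bg} for $g=tf$ gives
$$
\log\E e^{t(f-\E f)}\le4t^2\,\E V .
$$
Consequently the holomorphic function $\log\E e^{z(f-\E f)}$ has real part at most $4r^2\E V$ in $|z|<r$. The lemma follows from \eqref{car}.
\end{proof}

To verify \eqref{hess} we use a known bound on sensitivity; compare \cite{FHKL}.

\begin{lemma}\label{markov}
If $g:\{0,1\}^m\to\mathbb R$ has degree at most $d$, then
$$
\sum_{i=1}^m|g(\one_{\{i\}})-g(0)|\le4d^2\max|g| .
$$
\end{lemma}

\begin{proof}
Extend $g$ multi-affinely, and let $J$ be the set of $i$ for which the difference is positive. The polynomial $t\mapsto g(t\one_J)$ has degree at most $d$ and is bounded by $\max|g|$ on $[0,1]$. By Markov's inequality for polynomials, its derivative at $0$ is at most $2d^2\max|g|$. This derivative is the sum of the positive differences. Now apply the same argument to $-g$.
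\end{proof}

\begin{proof}[Proof of Theorem \ref{var} in model {\rm(I)}]
Suppose first that each $\xi_i$ takes finitely many values, and put $X=\{(i,\xi_i):i\le n\}$. The expectation in \eqref{zf} is a positive constant times a product of factors $1+\sum_aP(\xi_i=a)w_{(i,a)}$. So $X$ is $\frac12$-zero-free.

Extend $f$ to $\K$ by $f(S)=\E[Y\mid S\subset X]$. By independence, this function has differences bounded by $L$. A summand of $f$ that involves the coordinates in $I$ extends to a function of $\{(i,a)\in S:i\in I\}$. That set has at most $d$ elements, so by M\"obius inversion the extension has degree at most $d$. Theorem \ref{main} gives a zero-free disc of radius $r=140^{-d}/L$.

Let $\tau=(i,a)$ be the map that sets coordinate $i$ to $a$, with weight $c_\tau=P(\xi_i=a)$. Then \eqref{lsi} is the symmetrized modified logarithmic Sobolev inequality for product measures \cite[Chapter 6]{BLM}.

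The function $D_\tau f$ has degree at most $d$ and is bounded by $L$. Given points $x$ and $x'$, apply Lemma \ref{markov} to it on the cube of points whose $i$th coordinate is $x_i$ or $x_i'$. Averaging over $x'$ with respect to the product measure gives
$$
\sum_\kappa c_\kappa|D_\kappa D_\tau f|(x)\le4d^2L .
$$
The maps $\kappa$ that do not commute with $\tau$ have total weight at most $1$, and always $|D_\tau D_\kappa f|\le2L$. So \eqref{hess} holds with $H=(4d^2+2)L$, and $r\le1/(6H)$.

In terms of the Hoeffding decomposition $f=\sum_{|I|\le d}f_I$, we have $\E V=2\sum_I|I|\,\E f_I^2\le2d\,\V Y$. Lemma \ref{bern} now gives \eqref{varbound} with $C_d=16d\cdot140^d$.

In general, $f$ is measurable with respect to a product of countably generated $\sigma$-fields. Condition on products of increasing finite partitions that generate them. The resulting statistics have degree at most $d$ and the same bound $L$, and they converge to $Y$ almost surely and boundedly. So \eqref{varbound} passes to the limit. By Hurwitz's theorem, so does the absence of zeros in $|z|<r$.
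\end{proof}

\section{Random permutations}\label{sec:perm}

Write $[n]=\{1,\dots,n\}$ and identify $\pi\in\Sym_n$ with $X=\{(i,\pi(i)):i\in[n]\}$. Then $\K$ consists of the \emph{partial permutations}, that is, the subsets of $[n]^2$ with at most one element in each row and column. The expectation in \eqref{zf} is $1/n!$ times the permanent of the matrix $(1+w_{(i,a)})$ on the rows and columns not used by $T$. Barvinok \cite{BaPer} proved that a complex square matrix whose entries are all within distance $\frac12$ of $1$ has non-zero permanent. So $X$ is $\frac12$-zero-free.

In model (P), however, $f$ is controlled only on complete permutations, and a given polynomial formula for it may have large differences on $\K$. We have to construct a good extension. We use three facts about the irreducible characters $\chi_\lambda$ of $\Sym_n$; see \cite{Di} and \cite[I.7]{Mac}.

\begin{itemize}
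\item[(R1)] A function of degree at most $d$ lies in the sum of the isotypic components indexed by $\lambda=(n-k,\nu)$, where $\nu$ is a partition of some $k\le d$. This is Young's rule.
\item[(R2)] For a fixed partition $\nu$ of $k$, uniformly in $\gamma\in\Sym_n$,
$$
\chi_{(n-k,\nu)}(\gamma)/\chi_{(n-k,\nu)}(\mathrm{id})=(\mathrm{fix}(\gamma)/n)^k+O(1/n),
$$
where $\mathrm{fix}(\gamma)$ is the number of fixed points. Indeed, for large $n$ the character is a fixed polynomial in the cycle counts. Its only monomial of degree at least $k$ is a positive multiple of $\mathrm{fix}(\gamma)^k$.
\item[(R3)] The sum of all transpositions acts on the component $\lambda$ as multiplication by the sum of the contents of the boxes of $\lambda$.
\end{itemize}

For $g:\Sym_n\to\mathbb R$, let $L(g)$ be the maximum of $|g(\pi\tau)-g(\pi)|$ over permutations $\pi$ and transpositions $\tau$.

\begin{lemma}\label{ext}
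There are constants $n_d$ and $A_d$, depending only on $d$, with the following property. For $n\ge n_d$, every $f:\Sym_n\to\mathbb R$ of degree at most $d$ extends to a function on $\K$ of degree at most $d$ with differences bounded by $A_dL(f)$.
\end{lemma}

\begin{proof}
Let $\alpha\in\Sym_n$ and $J\subset[n]$ be uniform and independent. Call $e=(i,a)\in[n]^2$ \emph{active} if $i\in J$ and $\alpha^{-1}(a)\notin J$. For active $e$, let $\tau_e$ be the transposition of $i$ and $\alpha^{-1}(a)$. If $S\in\K$, the transpositions belonging to the active elements of $S$ are disjoint. For $g$ of degree at most $d$ define
$$
\alpha_S=\alpha\prod_{e\in S\text{ active}}\tau_e,\qquad \widehat g(S)=\E\,g(\alpha_S).
$$
By disjointness, the permutation matrix of $\alpha_S$ is an affine function of $\one_S$. So $\widehat g$ has degree at most $d$. Adding an element to $S$ changes $\alpha_S$ by at most one transposition, so $\widehat g$ has differences bounded by $L(g)$.

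Let $Kg$ be the restriction of $\widehat g$ to $\Sym_n$. It remains to solve $Kg=f$ with $g$ of degree at most $d$ and $L(g)\le A_dL(f)$.

Given $\pi$, write $\alpha=\pi\beta^{-1}$, so that $\beta$ is uniform. The pair $(i,\pi(i))$ is active exactly when $i$ lies in $I=\{i\in J:\beta(i)\notin J\}$. Hence
$$
Kg(\pi)=\E\,g(\pi\gamma),\qquad \gamma=\beta^{-1}\prod_{i\in I}\bigl(i\ \ \beta(i)\bigr).
$$
The law of $\gamma$ does not depend on $\pi$ and is invariant under conjugation. Therefore $K$ increases neither the degree nor $L(\cdot)$. It acts on the component $\lambda$ as the scalar $\theta_\lambda=\E\chi_\lambda(\gamma)/\chi_\lambda(\mathrm{id})$.

Every element of $I$ is fixed by $\gamma$. Every other fixed point of $\gamma$ is fixed by $\beta^2$, and the expected number of such points is at most $2$. Given $\beta$, the variable $|I|$ has mean $(n-\mathrm{fix}(\beta))/4$ and variance $O(n)$. So $\mathrm{fix}(\gamma)/n\to1/4$ in probability, and (R2) gives $\theta_{(n-k,\nu)}\to4^{-k}$.

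Choose $n_d$ so that $\theta_\lambda\ge5^{-d}$ for $n\ge n_d$ and all $\lambda$ in (R1). The number of these $\lambda$ is at most a constant $m_d$. Taking the product over them, (R1) gives $\prod_\lambda(1-K/\theta_\lambda)f=0$. Thus $f=Kg$ for $g=Q(K)f$, where $Q$ is the polynomial
$$
Q(x)=\frac1x\Bigl(1-\prod_\lambda(1-x/\theta_\lambda)\Bigr).
$$
The absolute values of its coefficients sum to at most $A_d=(1+5^d)^{m_d}$. Hence $L(g)\le A_dL(f)$, and $\widehat g$ is the required extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{var} in model {\rm(P)}]
For $n\ge n_d$, Lemma \ref{ext} and Theorem \ref{main} give a zero-free disc of radius $1/(140^dA_dL)$. For $n<n_d$ we have $|f-f(\mathrm{id})|\le n_dL$, so $e^{z(f-f(\mathrm{id}))}$ has positive real part for $|z|\le1/(n_dL)$. In both cases there is a zero-free disc of radius $b_d/L$, where $b_d>0$ depends only on $d$.

We apply Lemma \ref{bern} to the maps $\pi\mapsto\pi\tau$, with $\tau$ a transposition. The modified logarithmic Sobolev inequality for random transpositions \cite{GQ,BT} states that, for an absolute constant $c_0$,
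$$
\Ent e^g\le\frac{c_0}{2n}\sum_\tau\E\bigl[(D_\tau e^g)(D_\tau g)\bigr].
$$
By symmetry, each expectation on the right is at most $2\E[e^g(D_\tau g)_+^2]$. So \eqref{lsi} holds with $c_\tau=c_0/n$.

The transpositions can be divided into at most $n$ families of pairwise disjoint ones. Multiplying $\pi$ by the subsets of one family gives a cube on which the permutation matrix is affine. On this cube $D_\tau f$ has degree at most $d$ and is bounded by $L$. Lemma \ref{markov} therefore gives
$$
\sum_\kappa c_\kappa|D_\kappa D_\tau f|\le4c_0d^2L .
$$
Fewer than $2n$ transpositions fail to commute with $\tau$. So \eqref{hess} holds with $H=4c_0(d^2+1)L$.

The contents of $(n-k,\nu)$ sum to at least $\binom{n-k}2-\binom{k+1}2=\binom n2-kn$. By (R1) and (R3), the self-adjoint operator $\sum_\tau D_\tau$ has eigenvalues at most $dn$ on the components that occur in $f$. It annihilates constants, so
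$$
\E V=\frac{2c_0}n\,\E\Bigl[f\sum_\tau D_\tau f\Bigr]\le2c_0d\,\V Y .
$$
Lemma \ref{bern} with $r=\min\{b_d/L,\,1/(6H)\}$ completes the proof.
\end{proof}

\begin{remark}
The radius has the right order for every non-constant $f$, in the following sense. Prescribing some values of $\pi$ gives a smaller model of type (P). So the disc of radius $1/(C_dL(f))$ is zero-free for all these conditional laws. One of them gives equal mass to two values at distance $L(f)$, and its Laplace transform has a zero of modulus less than $4/L(f)$.
\end{remark}

\begin{example}[Statistics with several indices]
Theorem \ref{var} applies to
$$
Y=\sum_{i_1,\dots,i_d}a\bigl(i_1,\dots,i_d;\pi(i_1),\dots,\pi(i_d)\bigr)
$$
for an arbitrary real array $a$. The linear part need not dominate the variance. For instance, let $Y$ be the number of descents of $\pi$ plus the number of descents of $\pi^{-1}$. Chatterjee and Diaconis \cite{CD} proved that it is asymptotically normal, with $\V Y\sim n/6$. Here $d=2$ and $L\le8$, so Corollary \ref{cor} holds with $\Delta$ of order $\sqrt n$.
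\end{example}

\section{Pair partitions and Erd\H os--R\'enyi graphs}\label{sec:orbits}

\begin{theorem}\label{orbits}
Let $X$ be uniformly distributed on one of the following sets:
\begin{enumerate}
\item the subsets of $[n]$ of a given size, with indicators $1_{\{a\in X\}}$;
\item the pair partitions of $[n]$, for even $n$, with indicators $1_{\{\{a,b\}\in X\}}$;
\item a conjugacy class of $\Sym_n$, with indicators $1_{\{X(a)=b\}}$.
\end{enumerate}
Let $Y$ be a real polynomial of degree at most $d$ in these indicators. Suppose that $Y$ changes by at most $L$ whenever two labels in $[n]$ are exchanged. Then the conclusions of Theorem \ref{var} and Corollary \ref{cor} hold with $C_{2d}$ in place of $C_d$.
\end{theorem}

\begin{proof}
In each case $X$ is obtained by relabelling a fixed object with a uniform permutation $\pi$. Each listed indicator is a polynomial of degree at most two in the variables $1_{\{\pi(i)=a\}}$. Multiplying $\pi$ by a transposition exchanges two labels. So $Y$ belongs to model (P) with degree at most $2d$.
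\end{proof}

\begin{example}[Crossings]
The number of crossings in a uniform pair partition of $[n]$ has $d=2$, $L\le n$ and variance of order $n^3$; see \cite{Fe}. Hence \eqref{stat} holds with $\Delta$ of order $\sqrt n$. This special case also follows from \cite{FMN}, by writing the count as a $U$-statistic of independent chords. Theorem \ref{orbits} gives the same conclusion when each potential crossing carries an arbitrary weight in $[-1,1]$, provided the variance remains of order $n^3$.
\end{example}

In $G(n,m)$ the variance of a subgraph count is smaller than the weighted dependency graph suggests. It is then essential that \eqref{varbound} contains the true variance.

\begin{theorem}\label{gnm}
Let $m/\binom n2\to p\in(0,1)$, and let $H$ be a fixed graph containing a path with two edges. Let $Z_n$ be the standardized number of copies of $H$ in $G(n,m)$. Then, for large $n$, \eqref{stat} holds with $\Delta=c\sqrt n$, where $c>0$ depends only on $H$ and $p$. In particular, for every fixed even $k$,
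$$
|\E Z_n^k-\E N^k|=O(1/n).
$$
If $H$ is the path with two edges, then $\E Z_n^4-3\sim12/n$.
\end{theorem}

The resulting range of moderate deviations agrees with the logarithmic asymptotics of Goldschmidt, Griffiths and Scott \cite{GGS}. The last assertion shows that the rate $n^{-3}$ stated in \cite[Theorem 3.4]{EK} has to be replaced by $n^{-1}$. The argument there takes the minimum $\Phi_H$ of $n^{v_K}p^{e_K}$, over subgraphs $K$ with at least one edge, to be of order $n^3$. A single edge makes it of order $n^2$.

\begin{proof}
Let $H$ have $v$ vertices and $d$ edges. The count has degree $d$ in the edge indicators, and moving one edge changes it by $O(n^{v-2})$. Its variance is at least a constant times $n^{2v-3}$ by \cite[Lemma 7.3]{Fe}. Theorem \ref{orbits}(1), applied to the $\binom n2$ possible edges, gives the first two assertions.

Let $H$ be the path with two edges, and let $\xi_x$ be the centred degree of the vertex $x$. Twice the count equals $U=\sum_x\xi_x^2$ plus a constant. We compute $\Gamma_j(U)$ for $j=2$ and $j=4$.

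A joint cumulant of a fixed number of edge indicators, $r$ of which are distinct, is $O(n^{2-2r})$; see \cite[Section 7]{Fe}. Expand a joint cumulant of variables $\xi_x$ that involve $q$ distinct vertices. Suppose that a term contains $r$ distinct edges, of which $r_1$ have both ends among those vertices. Then $r+r_1\ge q$, and there are $O(n^{r-r_1})$ such terms. So the joint cumulant is $O(n^{2-q})$.

By the formula of Leonov and Shiryaev \cite{LS}, the joint cumulant of $\xi_{x_1}^2,\dots,\xi_{x_j}^2$ is a sum of products of joint cumulants of the $\xi_x$. The sum runs over the partitions of the $2j$ factors that connect the $j$ pairs. Partitions with a block of size one contribute nothing. Suppose that $q$ of the $x_i$ are distinct, and that the partition has $b$ blocks involving $q_1,\dots,q_b$ distinct vertices. Connectedness gives $\sum_l(q_l-1)\ge q-1$. After summation over the vertices, the partition therefore contributes $O(n^{b+1})$.

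The partitions with $b=j$ are the $2^{j-1}(j-1)!$ cyclic pairings. Each contributes $\operatorname{tr}\Sigma^j$, where $\Sigma$ is the covariance matrix of the $\xi_x$. By symmetry and $\sum_x\xi_x=0$, this matrix is $s$ times a projection of rank $n-1$, with $s\sim np(1-p)$. Hence
$$
\Gamma_j(U)=2^{j-1}(j-1)!\,(n-1)s^j+O(n^j),
$$
and $\E Z_n^4-3=\Gamma_4(U)/\Gamma_2(U)^2\sim12/n$.
\end{proof}

\section{Spins in the Ising model}\label{sec:ising}

Consider spins $s_x\in\{-1,1\}$ on a finite set, with weight
$$
\exp\Bigl(\sum_{\{x,y\}}J_{xy}s_xs_y+h\sum_xs_x\Bigr),\qquad J_{xy}\ge0 .
$$
We also allow infinite-volume limits of such measures. This includes the nearest neighbour model on $\Z^D$ at any temperature.

\begin{theorem}\label{ising}
Let $h\ne0$ and let $E$ be a finite set of sites. Let $Y$ be a polynomial of degree at most $d$ in the spins in $E$ that changes by at most $L$ when one spin is flipped. Then
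$$
|\Gamma_j(Y)|\le j!\,|E|\,B^j\quad\text{for all } j\ge2,\qquad\text{where } B=\Bigl(\frac{70}{1-e^{-|h|}}\Bigr)^dL .
$$
\end{theorem}

\begin{proof}
By symmetry we may assume $h>0$. Let $X=\{x\in E:s_x=1\}$. The Lee--Yang theorem \cite{LY} states that a finite ferromagnetic partition function, with a factor $\zeta_x$ for each plus spin, is non-zero if $|\zeta_x|>1$ for all $x$.

Conditioning on $T\subset X$ leaves a ferromagnet with fields $h_x\ge h$. The expectation in \eqref{zf} corresponds to $\zeta_x=e^{2h_x}(1+w_x)$, with $w_x=0$ outside $E$. So it is non-zero when all $|w_x|<1-e^{-2h}$. By Hurwitz's theorem this remains true in infinite volume. Thus $X$ is $(1-e^{-h})$-zero-free, and Theorem \ref{main} applies with $M=|E|$.
\end{proof}

For fixed $d$ and $h\neq0$, Corollary \ref{cor} therefore holds with $\Delta$ of order $|E|^{1/2}$ whenever $\V Y$ is of order $|E|L^2$. For the local and global patterns of size $d$ studied in \cite{DF}, one may take $L=d$ and $L=d|E|^{d-1}$ respectively. The results of \cite{DF,EK} in a magnetic field assume that the field is large. Here any $h\ne0$ is allowed, and the constants do not depend on the couplings.

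\section{Determinantal processes and spanning trees}\label{sec:sr}

A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. A random subset $X$ of a finite set is \emph{strongly Rayleigh} if $g(\zeta)=\E\prod_{e\in X}\zeta_e$ is stable. Determinantal processes with Hermitian kernel and uniform spanning trees are examples \cite{BBL}.

\begin{theorem}\label{sr}
Let $X$ be strongly Rayleigh with $|X|\le M$. If $f:\K\to\C$ has degree at most $d$ and differences bounded by $L$, then
$$
|\Gamma_j(f(X))|\le j!\,M\,(140^dL)^j\qquad\text{for all } j\ge2 .
$$
\end{theorem}

\begin{proof}
For $T\in\K$ let $g_T=(\prod_{e\in T}\partial_e)g$. The expectation in \eqref{zf} is the value of $g_T$ at $\zeta_e=1+w_e$. As a non-zero derivative of a stable polynomial, $g_T$ is stable. Its coefficients are non-negative, so its homogenization is stable as well \cite[Theorem 4.5]{BBL}.

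Multiply all variables, including the homogenizing variable $1$, by the imaginary unit. This shows that $g_T(\zeta)\ne0$ whenever all $\re\zeta_e>0$. Hence $X$ is $\frac12$-zero-free, and Theorem \ref{main} applies.
\end{proof}

No decay of correlations is assumed here.

\begin{example}[Leaves of a spanning tree]
Let $Y$ be the number of leaves of a uniform spanning tree of a connected graph with $n$ vertices and maximal degree at most $d$. On forests, the number of vertices of degree one has degree at most $d$ and differences bounded by $2$. Hence $|\Gamma_j(Y)|\le j!\,n\,(2\cdot140^d)^j$ for $j\ge2$. For fixed $d$, along any sequence of such graphs with $\V Y$ of order $n$, Corollary \ref{cor} holds with $\Delta$ of order $\sqrt n$.
\end{example}

\end{document}
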